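\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{{\bf R}}
\newcommand{\C}{{\bf C}}
\newcommand{\Hn}{{\bf H}^n}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cV}{{\mathcal V}}
\newcommand{\cQ}{{\mathcal Q}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\fq}{{\mathfrak q}}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}

\begin{document}
\title{Partial smoothness of the joint numerical radius at ball tuples,
in every dimension and at linear size}
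\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lewis and Overton showed that minimizing the numerical radius can stably produce matrices whose fields of values are exact disks. We prove that this phenomenon is not confined to the plane. Call $d$ Hermitian $n$-by-$n$ matrices a ``ball tuple'' if their joint numerical range has as its convex hull a nontrivial Euclidean ball centered at zero. For every $d\ge2$ and every $n\ge\min\{2^{\lfloor d/2\rfloor}+2,\,2100\,d\}$, there is a manifold of ball tuples, and a point on it, at which the joint numerical radius is partly smooth relative to that manifold. The proximal operator therefore maps an open set of inputs to ball tuples. Linear growth of $n$ is optimal up to the constant, since no ball tuple exists when $n<(d+1)/2$. The examples of linear size come from compositions of quadratic forms assembled from overlapping Clifford modules.
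\end{abstract}

\section{Introduction: the joint numerical radius}

Consider a tuple $A=(A_1,\ldots,A_d)$ of matrices in the space $\Hn$ of $n$-by-$n$ Hermitian matrices, and write $A(\xi)=\sum_j\xi_jA_j$ for $\xi\in\R^d$. The \emph{joint numerical range} and \emph{joint numerical radius} of $A$ are
\begin{align*}
W(A)&=\{(u^*A_1u,\ldots,u^*A_du):u\in\C^n,\ \|u\|=1\},\\
r(A)&=\max_{z\in W(A)}\|z\|=\max_{\|\xi\|=1}\lambda_{\max}\big(A(\xi)\big).
\end{align*}
The function $r$ is a norm, also known as the Euclidean operator radius \cite{popescu}. We call $A$ a \emph{ball tuple} if $\operatorname{conv}W(A)$ is a ball of positive radius centered at zero. Equivalently, $\lambda_{\max}(A(\xi))$ is a positive constant on the unit sphere.

When $d=2$, we recover the field of values and numerical radius of $A_1+iA_2$, and ball tuples are the nonzero \emph{disk matrices} of Lewis and Overton \cite{LO}. Those authors observed that numerical radius optimization often ends at a disk matrix. They explained this by proving that the radius is partly smooth relative to a manifold of disk matrices of codimension $2n$. Han and Lewis \cite{HL} continued the study for the proximal operator. The behavior is unusual for a semi-infinite program: all the constraints $A(\xi)\preceq r(A)I$ are active, and they remain active when the data are perturbed.

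There are good reasons to suspect a planar accident. When $d=2$, the radius has the semidefinite representation of Ando and Mathias \cite{ando,mathias}. The analysis in \cite{LO} also depends on a count: the determinant of $I-A(\xi)$ vanishes on the circle as soon as it vanishes at $2n+1$ points, and the corresponding gradients can be linearly independent. For fixed $d\ge4$, the analogous count gives on the order of $n^{d-1}$ equations in only $dn^2$ unknowns. Nevertheless, the phenomenon occurs in every dimension, and at essentially the smallest conceivable size.

\begin{thm}[Ball tuples as minimizers]\label{main}
Let $d\ge2$.
\begin{enumerate}
\item[\rm(i)] If $n<(d+1)/2$, then $(\Hn)^d$ contains no ball tuple.
\item[\rm(ii)] If $n\ge\min\{2^{\lfloor d/2\rfloor}+2,\ 2100\,d\}$, then there are an analytic manifold $\cM\subset(\Hn)^d$ of ball tuples and a point $A\in\cM$ at which $r$ is partly smooth relative to $\cM$. Consequently, for all $Z$ in a nonempty open subset of $(\Hn)^d$, the minimizer of
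\[
X\mapsto r(X)+\tfrac12\|X-Z\|^2
\]
is a ball tuple. Here $\|\cdot\|$ is the Frobenius norm.
\end{enumerate}
\end{thm}

Thus the least $n$ for which a Gaussian input $Z$ produces a ball tuple with positive probability has order exactly $d$. Part (i) is elementary, and the case $d=2$ of part (ii) is contained in \cite{LO}. Our contribution is part (ii) for $d\ge3$.

Individual ball tuples are familiar. Anticommuting Hermitian unitaries form one, and play a central role for matrix convex sets over the ball \cite{PSS}. They have exponential size, as does every definite determinantal representation of a power of the Lorentz form \cite{NT}. For $d=3$, tuples with $r(A)\le1$ correspond to unital positive maps on two-by-two matrices, and the study of such maps through the kernels of their values goes back to Woronowicz \cite{woronowicz}. The difficulty here is to find ball tuples that persist as solutions under perturbation. Our tools are classical: compositions of quadratic forms \cite{shapiro}, Clifford modules viewed as matrix factorizations \cite{BEH}, and Kleiman's transversality theorem \cite{kleiman}.

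Section \ref{examples} gives examples and proves part (i). Section \ref{smooth} reduces partial smoothness to a deformation problem, and Section \ref{compositions} restates that problem for compositions. In Section \ref{blocks} we solve it for Clifford modules, which account for the exponential bound. Sections \ref{cycle} and \ref{rigidity} construct and analyze compositions of linear size. Section \ref{sizes} fills in the remaining values of $n$.

\section{Examples of ball tuples}\label{examples}

If $A_1,\ldots,A_d$ are anticommuting Hermitian unitaries, then $A(\xi)$ has eigenvalues $\pm\|\xi\|$, so $A$ is a ball tuple. Such a tuple exists exactly when $2^{\lfloor d/2\rfloor}$ divides $n$. Much smaller examples are the \emph{arrow tuples}
\begin{equation}\label{arrow}
A(\xi)=\mat{0&\xi^T\\ \xi&0}
\qquad\text{and}\qquad
A(\xi)=\mat{\xi_d&z^*\\ z&-\xi_dI}.
\end{equation}
In the second, $d$ is odd and $z_j=\xi_{2j-1}+i\xi_{2j}$ for $j\le(d-1)/2$. Its size is $(d+1)/2$, which cannot be improved.

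\begin{proof}[Proof of Theorem \ref{main}(i)]
The set $W(A)$ contains the extreme points of its convex hull, so for a ball tuple it contains a sphere of dimension $d-1$. It is also a smooth image of a complex projective space of real dimension $2n-2$. Hence $d-1\le2n-2$.
\end{proof}

\section{Subgradients and partial smoothness}\label{smooth}

A convex function $\nu$ is \emph{partly smooth} at a point $A$ relative to a smooth manifold $\cM$ if $\nu|_\cM$ is smooth near $A$, the subdifferential $\partial\nu$ is continuous at $A$ relative to $\cM$, and the normal space to $\cM$ at $A$ is the subspace $\operatorname{par}\partial\nu(A)$ parallel to $\partial\nu(A)$ \cite{lewis}. We use the following identification property \cite{harelewis}; see also \cite[\S3]{LO}.

\begin{thm}[Identification]\label{identification}
Suppose a norm $\nu$ on a Euclidean space is partly smooth at $A$ relative to $\cM$, and $Y$ lies in the relative interior of $\partial\nu(A)$. Then for all $Z$ near $A+Y$, the minimizer of $\nu+\frac12\|\cdot-Z\|^2$ lies in $\cM$.
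\end{thm}

Since $r$ is the maximum of a compact family of linear functions,
\begin{equation}\label{subdiff}
\partial r(A)=\operatorname{conv}\big\{(\xi_1gg^*,\ldots,\xi_dgg^*):
\|\xi\|=\|g\|=1,\ A(\xi)g=r(A)g\big\}.
\end{equation}
Hence a tuple $X$ is orthogonal to $\operatorname{par}\partial r(A)$ exactly when $g^*X(\xi)g$ takes the same value for all these pairs $(\xi,g)$. Partial smoothness demands that every such $X$ be tangent to $\cM$. This is a strong requirement.

\begin{exa}[An obstructed direction]
Let $A$ be the first tuple in (\ref{arrow}), with $d\ge3$. Its top eigenvector is $g=(1,\xi)/\sqrt2$. The direction
\[
X(\xi)=0\oplus\mat{2\xi_2&-\xi_1\\-\xi_1&0}\oplus0_{d-2}
\]
satisfies $g^*X(\xi)g=0$. Along a curve $A+\epsilon X+\epsilon^2X'+o(\epsilon^2)$, the coefficient of $\epsilon^2$ in the top eigenvalue is
$g^*X'(\xi)g+\frac12\xi_1^2(\xi_1^2+\xi_2^2)$.
The first term has degree at most three in $\xi$. If the sum were constant on the sphere, taking even parts would show that $\|\xi\|^2$ divides $\xi_1^2(\xi_1^2+\xi_2^2)$, which is false. So $r$ is not partly smooth at $A$ relative to any manifold of ball tuples.
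\end{exa}

It is convenient to homogenize. A \emph{pencil} of size $n$ is a linear map $M\colon\R^{1+d}\to\Hn$. We call $M$ \emph{round} if $M(1,0)$ is positive definite, and $M(p)$ is positive semidefinite and singular for every $p$ on the light cone $\{(\|\xi\|,\xi):\xi\ne0\}$. A \emph{contact pair} $(p,g)$ consists of such a point $p$ and a nonzero $g\in\ker M(p)$. A pencil $N$ is \emph{flat} at $M$ if $g^*N(p)g=0$ for all contact pairs.

\begin{defn}\label{unobstructed}
A round pencil $M$ is \emph{unobstructed} if there is an analytic family of round pencils $M_\theta$, for $\theta$ near zero in a Euclidean space, such that $M_0=M$ and
\begin{enumerate}
\item[(a)] every flat pencil lies in the range of the derivative of $\theta\mapsto M_\theta$ at zero;
\item[(b)] every contact pair of $M$ is a limit of contact pairs of $M_\theta$ as $\theta\to0$.
\end{enumerate}
\end{defn}

\begin{prop}[A criterion for partial smoothness]\label{criterion}
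If an unobstructed round pencil of size $n$ exists, then the conclusion of Theorem \ref{main}(ii) holds.
\end{prop}

\begin{proof}
After a fixed congruence, assume $M(1,0)=I$. Congruence by $M_\theta(1,0)^{-1/2}$ turns $M_\theta$ into a pencil $p_0I-A_\theta(\xi)$, where $A_\theta$ is a ball tuple of radius one. Put $A=A_0$ and $T=(\operatorname{par}\partial r(A))^\perp$.

Let $X\in T$, and let $\kappa$ be the common value of $g^*X(\xi)g$. The pencil $\kappa A(\xi)-X(\xi)$ is flat and vanishes at $(1,0)$. By (a), $X-\kappa A$ is a directional derivative of $A_\theta$. Thus $T$ lies in the range of the derivative of $(\theta,\lambda)\mapsto\lambda A_\theta$ at $(0,1)$. Restrict this map to a small piece of an affine subspace on which the derivative is an isomorphism onto $T$. The image is an analytic manifold $\cM$ of ball tuples with tangent space $T$, on which $r=\lambda$ is analytic. The subdifferential of a norm is outer semicontinuous, and (b) and (\ref{subdiff}) give inner semicontinuity at $A$ along $\cM$. Finally, apply Theorem~\ref{identification}.
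\end{proof}

\section{Round pencils from compositions}\label{compositions}

For a polynomial matrix $P$, we write $P^*$ for the result of replacing each coefficient by its conjugate transpose. ``Linear'' means homogeneous of degree one. From now on,
\[
D=2\lfloor d/2\rfloor,\qquad x=(x_1,\ldots,x_D),\qquad q=x_1^2+\cdots+x_D^2.
\]
A \emph{composition} is a linear $k$-by-$m$ matrix $F(x)$ with $F^*F=qI$.

For $p=(p_0,\ldots,p_d)$, set $x=(p_1,\ldots,p_D)$. Set $t=p_0+p_d$ and $t'=p_0-p_d$ if $d$ is odd, and $t=t'=p_0$ if $d$ is even. The light cone is then Zariski dense in the irreducible complex cone $\cC=\{tt'=q\}$, which has dimension $d$. Define
\[
M_F=\mat{t'I_m&F^*\\F&tI_k},\qquad J=\mat{tI_m\\-F}.
\]
A Schur complement shows that $M_F$ is round. At points of the light cone with $t>0$, its kernel is the range of $J$. For odd $d$ there is one further ray, $t=0$, $x=0$, where the kernel is $0\oplus\C^k$.

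\begin{defn}
A composition $F$ is \emph{rigid} if it has the following properties.
\begin{enumerate}
\item[(R1)] For constant matrices, $F^*RF=0$ implies $R=0$, and $F^*B+B^*F=0$ implies $B=0$.
\item[(R2)] If $\gamma$ is linear and Hermitian and $q$ divides $F^*\gamma F$, then $\gamma=FB+B^*F^*+\ell I$, for a constant matrix $B$ and a real linear form $\ell$.
\item[(R3)] There is an analytic family of compositions through $F$ whose directional derivatives at $F$ include every linear solution $\beta$ of $F^*\beta+\beta^*F=0$.
\end{enumerate}
\end{defn}

Given a rigid $F$, consider the family of round pencils
\begin{equation}\label{family}
G^*\,M_{\tilde F}\big(\Lambda(t,t',x)\big)\,G .
\end{equation}
Here $G$ is near the identity, $\tilde F$ ranges over the family in (R3), and $\Lambda$ is near the identity in the orthogonal group of the form $tt'-q$ on $\R^{D+2}$. For even $d$, we apply $\Lambda$ to the point $(t,t,x)$.

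\begin{prop}[Flat directions]\label{flat}
If $F$ is rigid, then every pencil $N$ with $J^*NJ=0$ on $\cC$ is a directional derivative of the family {\rm(\ref{family})} at $M_F$.
\end{prop}

\begin{proof}
Write $N=\big[\begin{smallmatrix}\alpha&\beta^*\\ \beta&\gamma\end{smallmatrix}\big]$, so that
\begin{equation}\label{flateq}
t^2\alpha-t(F^*\beta+\beta^*F)+F^*\gamma F=0\quad\text{on }\cC.
\end{equation}
Directional derivatives of (\ref{family}) satisfy this equation, because the whole family is positive semidefinite on the light cone. We may therefore subtract them from $N$. Varying $G$ in the direction $(G_{ij})$ gives
\begin{align*}
\alpha&=t'(G_{11}+G_{11}^*)+F^*G_{21}+G_{21}^*F,\\
\beta&=FG_{11}+tG_{21}+t'G_{12}^*+G_{22}^*F,\\
\gamma&=FG_{12}+G_{12}^*F^*+t(G_{22}+G_{22}^*).
\end{align*}
Varying $\Lambda$ gives, among other directions, $\alpha=0$, $\beta=t'F(w)$, $\gamma=2(w^Tx)I$ for any $w\in\R^D$.

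Set $t=t'=0$ in (\ref{flateq}). By (R2), we can use $G_{12}$ and $w$ to remove the part of $\gamma$ that is linear in $x$. Then use $G_{22}$, $G_{21}$ and $G_{11}$ to remove the coefficients of $t$ in $\gamma$, of $t$ in $\beta$, and of $t'$ in $\alpha$. What remains is
\[
\alpha=\alpha_0(x)+t\alpha_1,\qquad \beta=\beta_0(x)+t'\beta_1,\qquad\gamma=t'\gamma_1,
\]
where $\alpha_1,\beta_1,\gamma_1$ are constant, and are absent for even $d$.

For odd $d$, substitute $t'=q/t$ in (\ref{flateq}). The five terms carry distinct powers of $t$, so each vanishes. By (R1), only $\beta_0$ survives, and $F^*\beta_0+\beta_0^*F=0$. For even $d$, separating the even and odd parts in $t$ gives the same conclusion. Now apply (R3).
\end{proof}

\section{Clifford blocks}\label{blocks}

A \emph{block} is a square composition $\Gamma$ in an even number $e$ of variables. It defines a graded Clifford module, on which $x$ acts by
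$\big[\begin{smallmatrix}0&\Gamma^*\\ \Gamma&0\end{smallmatrix}\big]$.
We recall some standard facts \cite[Ch.~I]{LM}.

Up to unitary factors on the left and right, every block is a direct sum of irreducible blocks. These have size $2^{e/2-1}$ and come in two types. The type is reversed by passing to $\Gamma^*$, or by a reflection of the variables, and is preserved by rotations. A block is \emph{pure} if all its summands have the same type. For $e=8$, one irreducible block is the real matrix $O(x)$ of left multiplication by the octonion $x$, whose first column is $x$. For $e=10$, one irreducible block is
\begin{equation}\label{ten}
\mat{(x_9+ix_{10})I&O(x_1,\ldots,x_8)^T\\ O(x_1,\ldots,x_8)&(-x_9+ix_{10})I}.
\end{equation}

Call a complex vector $y$ \emph{null} if $y\ne0$ and $y^Ty=0$. Let $e\ge4$ and let $y,z$ be null. Then $\ker\Gamma(y)=\operatorname{range}\Gamma^*(y)$ has half the full dimension. If $y^Tz\neq0$, the kernels of $\Gamma(y)$ and $\Gamma(z)$ are complementary. If $y^Tz=0$ and $y,z$ are independent, the sum of these kernels is the kernel of $\Gamma^*(z)\Gamma(y)$, and its codimension is a quarter of the full dimension.

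\begin{lem}\label{clifford}
Let $\Gamma,\Gamma'$ be blocks in the same variables, with quadratic form $q$.
\begin{enumerate}
\item[\rm(i)] If $\gamma$ is linear and $q$ divides $\Gamma^*\gamma\Gamma'$, then $\gamma=\Gamma B+B'\Gamma'^*$ for constant $B,B'$.
\item[\rm(ii)] If $\Gamma$ is pure, $\rho$ is constant, and $q$ divides $\Gamma\rho\Gamma$, then $\rho=0$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Write $\Gamma^*\gamma\Gamma'=q\alpha$, so that $\gamma\Gamma'=\Gamma\alpha$ and $\Gamma^*\gamma=\alpha\Gamma'^*$. Let $\sigma_j,\sigma_j'$ be the Clifford generators on the two graded modules. On maps $\psi$ of parity $|\psi|$ between the modules, define
\[
c_j\psi=\tfrac12\big(\sigma_j\psi-(-1)^{|\psi|}\psi\sigma_j'\big).
\]
For the Frobenius inner product, these operators anticommute and satisfy $c_ic_j^*+c_j^*c_i=\delta_{ij}$. The even map $\alpha\oplus\gamma=\sum_jx_j\phi_j$ intertwines the two actions of $x$, so $c_i\phi_j+c_j\phi_i=0$. Applying $c_i^*$ and summing over $i$ gives $(\nu+1)\phi_j=c_j\chi$, where $\nu=\sum c_i^*c_i$ and $\chi=\sum c_i^*\phi_i$. Now $\chi=\nu\psi$ for some odd $\psi$, and $c_j\nu=(\nu+1)c_j$. Hence $\phi_j=c_j\psi$, and the lower right corner of this identity is the claim.

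(ii) Write $\Gamma\rho\Gamma=q\rho'$. Then $\rho'\oplus\rho$ is a map of graded modules, from that of $\Gamma$ to that of $\Gamma^*$. These have no common irreducible summand, so the map is zero.
\end{proof}

\begin{cor}\label{purerigid}
Every pure block is rigid.
\end{cor}

\begin{proof}
Properties (R1) and (R2) follow from the lemma and the generic invertibility of $\Gamma$. If $\Gamma^*\beta+\beta^*\Gamma=0$, then $q$ divides $\Gamma^*\beta\Gamma^*$, so $\beta=\Gamma B+R\Gamma$. Substituting gives $(R+R^*)\Gamma=-\Gamma(B+B^*)$, so we can replace $B$ and $R$ by their skew-Hermitian parts. Thus (R3) holds for the family of left and right unitary multiples of $\Gamma$.
\end{proof}

\section{A cycle of overlapping blocks}\label{cycle}

Dividing the variables into groups of bounded size, and stacking one block for each group, gives a composition with $O(D)$ rows. To obtain rigidity, we make neighboring groups share some of their rows.

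\subsection{The construction}

Let $D\ge34$, and write $D=8L+2e$ with $L\ge4$ and $1\le e\le4$. Divide the variables into groups $x^1,\ldots,x^L$, indexed modulo $L$. The first $e$ groups have ten variables and the others have eight. In particular, $x^1=(x_1,\ldots,x_{10})$. Let $q_i$ be the sum of the squares of the variables in group $i$.

A \emph{tile} is a singleton $\{i\}$ or a pair $\{i,i+1\}$. We call the pairs \emph{links}. Each group lies in three tiles. Fix a multiple $m\ge10240$ of $16$. Give each link $a$ a size $s_a\in\{512,1024\}$, and define the sizes of the singletons by $\sum_{a\ni i}s_a=m$. For each tile $a$, fix a pure block $\Gamma_a$ of size $s_a$ in the variables of its groups. Its quadratic form is $q_a=\sum_{i\in a}q_i$. For $a=\{1\}$, take a direct sum of copies of (\ref{ten}).

A \emph{frame} is a family of $m$-by-$s_a$ matrices $V_a$ such that, for each $i$, the square matrix $[V_a]_{a\ni i}$ is unitary. Let $S_a$ be the range of $V_a$, and let $P_a=V_aV_a^*$. Define $F$ by stacking the matrices
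\[
F_a=\Gamma_aV_a^*.
\]
Then $F^*F=\sum_aq_aP_a=\sum_iq_i\sum_{a\ni i}P_a=qI$. So $F$ is a composition, and its number of rows is
\begin{equation}\label{rows}
k=Lm-\sum_{\text{links }a}s_a .
\end{equation}
Let $\cV$ be the set of frames for which $S_{\{1,2\}}\cap S_{\{L-1,L\}}=0$.

\begin{lem}\label{frames}
The set $\cV$ is a connected analytic manifold. Its tangent vectors are the solutions $(\dot V_a)$ of the equations
$\sum_{a\ni i}(\dot V_aV_a^*+V_a\dot V_a^*)=0$, $i=1,\ldots,L$.
\end{lem}

\begin{proof}
Choose the isometries in the order $\{1,2\},\{2,3\},\ldots,\{L,1\}$, followed by the singletons. At each step, $V_a$ must be orthogonal to at most two earlier matrices, whose columns are jointly independent. So $V_a$ ranges over a complex Stiefel manifold, and the new equations have surjective derivative with respect to $V_a$. At the step $\{L-1,L\}$ we also exclude a proper complex subvariety of the possible ranges, which preserves connectedness. The equations together say that each $[V_a]_{a\ni i}$ is unitary, and the statement lists their linearizations.
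\end{proof}

Let $\fq$ be the prime ideal $(q_1,\ldots,q_L)$, and write $\equiv$ for congruence modulo $\fq$. This is the same as equality on the set $\cQ$ of complex $x$ for which every $x^i$ is null. We regard $x^i$ as a vector in $\C^D$ whose other coordinates are zero. On $\cQ$, define
\[
K_i=\ker F(x^i)=\operatorname{range}F^*(x^i)=\bigoplus_{a\ni i}(K_i\cap S_a).
\]

A polynomial column $f$ \emph{belongs} to the tile $a$ if
\begin{equation}\label{belongs}
f(x)\in\sum_{i\in a}(K_i\cap S_a)\qquad\text{for all }x\in\cQ.
\end{equation}
A polynomial row belongs to $a$ if its adjoint does. Equivalently, on $\cQ$ it annihilates both $S_a^\perp$ and $S_a\cap\bigcap_{i\in a}K_i$. For example, polynomial combinations of the columns of $F_a^*$, or of the rows of $F_a$, belong to $a$.

If $f$ belongs to $a$, then so does each component of $f$ that is homogeneous in every group separately. If, moreover, $f$ does not involve $x^j$, then we may omit $i=j$ from (\ref{belongs}). Indeed, for a link $a=\{i,j\}$, the vector $\Gamma_a^*(x^j)\Gamma_a(x^i)V_a^*f$ vanishes for all null $x^j$. It therefore vanishes for all $x^j$, so $\Gamma_a(x^i)V_a^*f\equiv0$. For $a=\{j\}$, the same reasoning gives $f\equiv0$.

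\subsection{Generic frames}

For $i\ne j$, let $H_{ij}=S_a^\perp$ if $a=\{i,j\}$ is a link, and let $H_{ij}=\C^m$ otherwise. Let $Q_i$ be the projective quadric $q_i=0$. The determinant of the addition map
\[
(K_i\cap H_{ij})\oplus(K_j\cap H_{ij})\to H_{ij}
\]
has a zero scheme $Z_{ij}\subset Q_i\times Q_j$. We call a frame \emph{generic} if it has the following properties.
\begin{enumerate}
\item[(G1)] Each $Z_{ij}$ is a divisor that is smooth outside a set of codimension at least three in $Q_i\times Q_j$. Furthermore, no $Z_{1j}$ contains the whole section $x_1=0$.
\item[(G2)] Choose three groups, and restrict each to any eight of its coordinates. If columns $f_a$ belonging to the tiles $a$ are trilinear in these groups and have sum zero, then they are all zero.
\end{enumerate}

\begin{prop}\label{generic}
The manifold $\cV$ contains generic frames.
\end{prop}

\begin{proof}
For a given pair or triple of groups, the condition fails on a real algebraic subset of $\cV$. For (G2) it is a rank condition. For (G1) we use semicontinuity of the dimension of the common zero set of the determinant and its differential. By Lemma \ref{frames}, it is enough to satisfy each condition separately.

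In each case we specify only the tiles that meet the groups in question, and their links will be mutually orthogonal. Such data extend to a point of $\cV$: choose each remaining link orthogonal to all previously chosen links within two steps, and then complete with singletons.

\medskip\noindent\emph{Property} (G1). Put $H=H_{ij}$. Let $S$ and $S'$ be the sums of the link spaces in $H$ of the groups $i$ and $j$ respectively, and choose them orthogonal. Write $\mu,s,s'$ for the dimensions of $H,S,S'$. Then $\mu\ge9216$ and $512\le s,s'\le2048$. The two kernels in $H$ split as
\[
K=K_S\oplus K_{H\ominus S},\qquad K'=K'_{S'}\oplus K'_{H\ominus S'}.
\]
This gives a map from $Q_i\times Q_j$ to the product $\cG$ of the four Grassmannians of half-dimensional subspaces.

We claim that the determinant defines a divisor in $\cG$ that is smooth outside codimension three. Recall that subspaces of dimensions $u$ and $v$ in a space of dimension $w\ge u+v$ meet nontrivially on a set of codimension $w-u-v+1$. Since $K_S\cap K'=K_S\cap K'_{H\ominus S'}$, this intersection is zero outside codimension $(\mu-s-s')/2+1$. Next, $K'$ projects onto $S$ outside codimension $(\mu-s')/2-s+1$. When it does, $K'\cap(H\ominus S)$ has dimension $\mu/2-s$, so $K_{H\ominus S}\cap K'=0$ outside codimension $s/2+1$. All these codimensions exceed three.

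Away from these sets, $K\cap K'$ projects injectively into both summands of $K$. Hence tangent vectors to $\cG$ induce all linear maps $K\cap K'\to H/(K+K')$. The determinant therefore has nonzero differential where $K\cap K'$ is a line, and larger intersections occur only in codimension at least four. This proves the claim.

The product of the four general linear groups acts transitively on $\cG$. Kleiman's theorem \cite{kleiman} says that, after a generic translation of a map from a smooth variety to a homogeneous space, the preimage of a given subvariety is empty or has the same codimension, and the preimage of a smooth subvariety is smooth. A prescribed point also avoids the divisor. So (G1) holds for a Zariski open set of translations. The unitary groups are Zariski dense, and unitary translations are realized by changing the frame.

\medskip\noindent\emph{Property} (G2). Divide $\C^m$ into orthogonal pieces: one for each of the at most six links that meet the triple, and a remainder. Let the singleton of each group act by a direct sum on the pieces other than its two links. On each piece, we can change the isometry of each tile independently, and it suffices to arrange (G2) piece by piece.

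On one piece, call the three groups of variables $x,y,z\in\C^8$, their blocks $X,Y,Z$, and their kernels $K_x,K_y,K_z$. Either three different tiles act, or, after relabeling, $y$ and $z$ share a link. The column belonging to the tile of $x$ has the form $X^*(x)\eta(y,z)$ with $\eta$ bilinear, because its product with $X$ is divisible by $x^Tx$. For null $y,z$, the relation in (G2) implies
\begin{equation}\label{trap}
X^*(x)\,\eta(y,z)\in K_y+K_z\qquad\text{for all }x\in\C^8.
\end{equation}

Call a null pair $(y,z)$ \emph{useful} if $K_y+K_z$ has codimension at least one eighth of the full dimension. We can make $X$ a direct sum of blocks $O(Tx)$ with $T$ orthogonal. The first coordinates in each summand of the vectors $X^*(x)\eta$, as $x$ varies, then determine $\eta$. The unitary group is transitive on subspaces of each dimension. So, for any finite set of useful pairs, a generic unitary change of $X$ makes (\ref{trap}) imply $\eta(y,z)=0$ at those pairs. If the useful pairs have tensor products spanning $\C^8\otimes\C^8$, we conclude that $\eta=0$.

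When $y,z$ share a link, all null pairs are useful, and only one other column is present. This case is therefore complete.

Otherwise, divide the piece into parts of dimension $16$. On each part, arrange
\[
Y=O(T_1y)\oplus O(T_2y),\qquad Z=O(T_1'z)\oplus O(T_2'z).
\]
Only the determinants of these four orthogonal matrices are prescribed, so we can make the forms $\psi_\nu=(T_\nu y)^TT_\nu'z$ nonproportional. Every null pair with $\psi_1=0$ or $\psi_2=0$ is useful. A bilinear form $y^TBz$ that vanishes on orthogonal null pairs has $B$ scalar: the null vectors in $y^\perp$ span $y^\perp$, so every null vector is an eigenvector of $B^T$. Thus a bilinear form that vanishes on the useful pairs is a multiple of both $\psi_1$ and $\psi_2$, and so is zero. We obtain $\eta=0$. The other two columns then vanish, since $K_y\cap K_z=0$ where $\psi_1\psi_2\ne0$.
\end{proof}

From now on the frame is generic. We use this in two ways.

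\begin{lem}[Independence of tiles]\label{independence}
Suppose that columns $f_a$ of degree at most three belong to the tiles $a$, and $\sum_af_a\equiv0$. Then each $f_a\equiv0$. The same holds for rows, and also after setting $x_1=0$ throughout.
\end{lem}

\begin{proof}
We may assume that the columns are homogeneous in each group. If they involve three groups, they are trilinear, and we apply (G2) to all choices of coordinates. If they involve only the group $i$, then only the tiles containing $i$ contribute, and their spaces $S_a$ are orthogonal. Suppose they involve two groups $i,j$. If $\{i,j\}$ is a link, projecting onto its space shows that its column vanishes. The other tiles containing $i$ contribute an element of $K_i\cap H_{ij}$, and those containing $j$ contribute an element of $K_j\cap H_{ij}$. By (G1), these subspaces are generically complementary. Both contributions therefore vanish, and orthogonality completes the proof.
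\end{proof}

\begin{lem}[Matrices preserving two kernels]\label{twokernels}
Let $i\ne j$, put $H=H_{ij}$, and write $K=K_i\cap H$ and $K'=K_j\cap H$. Let $N$ be a polynomial matrix on $H$, of bidegree $(\delta,1)$ in $(x^i,x^j)$ with $\delta\in\{0,1\}$, that preserves $K$ and $K'$ on $\cQ$. Then
\[
N=\varphi I+N_1+N_2,
\]
where all terms are polynomial of the same bidegree, $\varphi$ is scalar, $N_1$ has range in $K$ and annihilates $K'$, and $N_2$ has range in $K'$ and annihilates $K$. If $\delta=0$, then $N=\varphi I$.
\end{lem}

\begin{proof}
At smooth points of $Z=Z_{ij}$, the intersection $K\cap K'$ is a line. The eigenvalue of $N$ on this line is a regular section of $\cO(\delta,1)$. By (G1), $Z$ is a divisor in a smooth variety and is regular in codimension one. It is therefore normal, and the section extends to $Z$. Every line bundle on $Q_i\times Q_j$ has the form $\cO(u,v)$ and has vanishing first cohomology, by the K\"unneth formula and the corresponding facts for quadrics of dimension at least three. So the section extends to $Q_i\times Q_j$, where it is a polynomial $\varphi$.

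Off $Z$, let $\Pi$ be the projection onto $K$ along $K'$. It commutes with $N$. If the columns of $B$ consist of local bases of $K$ and $K'$, then
\[
\Pi=B\,(I\oplus0)\operatorname{adj}(B)/\det B.
\]
At smooth points of $Z$, the numerator has range in $K\cap K'$, which $N-\varphi I$ annihilates. Hence $N_1=(N-\varphi I)\Pi$ has no pole along $Z$, and so is polynomial. Put $N_2=N-\varphi I-N_1$. If $\delta=0$, neither matrix depends on $x^i$. Both then vanish, because the subspaces $K$ have zero intersection and span $H$ as $x^i$ varies.
\end{proof}

\section{Rigidity of the cycle}\label{rigidity}

This section proves the following result.

\begin{thm}[Rigid compositions of linear size]\label{cyclerigid}
For a generic frame in $\cV$, the composition $F$ is rigid.
\end{thm}

We first solve the equations that involve only one or two tiles.

\begin{lem}[Division]\label{division}
Let $\Gamma$ be $\Gamma_a$ or $\Gamma_a^*$, and let $i\in a$. If a homogeneous polynomial matrix $P$ satisfies $P\Gamma\equiv0$, then $P=P'\Gamma^*+\sum_{j\ne i}q_jP_j$, with homogeneous $P'$ and $P_j$. This also holds after setting $x_1=0$ throughout.
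\end{lem}

\begin{proof}
The ideal $\fq$ is generated by $q_a$ and the prime ideal $\fq'=(q_j:j\ne i)$. So for some $P'$, the entries of $(P-P'\Gamma^*)\Gamma$ lie in $\fq'$. Multiply by $\Gamma^*$ and use $q_a\notin\fq'$.
\end{proof}

For a link $a=\{i,i+1\}$, put $Y_a=\Gamma_a(x^{i+1})$. For a singleton, put $Y_a=0$.

\begin{lem}\label{twotiles}
Let $\gamma$ be linear. In each of the following statements, $B$ and $B'$ are constant.
\begin{enumerate}
\item[\rm(i)] If $a\ne b$, $\Gamma'\in\{\Gamma_b,\Gamma_b^*\}$ and $\Gamma_a^*\gamma\Gamma'\equiv0$, then $\gamma=\Gamma_aB+B'\Gamma'^*$.
\item[\rm(ii)] If $\Gamma_a^*\gamma\Gamma_a\equiv0$, then $\gamma=\Gamma_aB+B'\Gamma_a^*+\tilde C$, where $\tilde C\Gamma_a=\Gamma_aC$, and $C,\tilde C$ are linear in the groups outside $a$.
\item[\rm(iii)] If $\Gamma_a^*\gamma\Gamma_a^*\equiv0$, then $\gamma=\Gamma_aB+B'\Gamma_a+Y_a\rho$, where $\rho$ is constant and commutes with $Y_a^*\Gamma_a$.
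\end{enumerate}
A constant matrix $\gamma$ satisfying the hypothesis of {\rm(i)} or {\rm(iii)} is zero.
\end{lem}

\begin{proof}
(i) Taking adjoints if necessary, assume that the left tile has a group $j$ that the right tile lacks. The terms quadratic in $x^j$ show that $q_j$ divides $\Gamma_a^*(x^j)\gamma(x^j)$, since the coefficients of $\Gamma'$ are invertible. So $\gamma(x^j)=\Gamma_a(x^j)B$. After subtracting $\Gamma_aB$, the matrix $\gamma$ no longer involves $x^j$. The terms linear in $x^j$ now give $\gamma\Gamma'\equiv0$, and Lemma \ref{division} applies. This last step also handles constant $\gamma$.

For the other parts, write $\Gamma=\Gamma_a$, and let $\Gamma'$ be $\Gamma$ or $\Gamma^*$ as appropriate. Lemma \ref{division} gives
\begin{equation}\label{onesided}
\Gamma^*\gamma=P'\Gamma'^*+q_{i+1}\rho
\end{equation}
with $\rho$ constant, where the last term occurs only for a link $a=\{i,i+1\}$. No other $q_j$ can occur, since the remaining terms are at most linear in each group outside $a$. Multiplying by $\Gamma$ on the left and $\Gamma'$ on the right shows that $q_a$ divides $\Gamma\rho\Gamma'$.

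(ii) Here $\rho=0$ by Lemma \ref{clifford}(ii), so $\gamma\Gamma=\Gamma P'$. Apply Lemma \ref{clifford}(i) to the part of $\gamma$ in the variables of $a$, and call the rest $\tilde C$.

(iii) Here $\Gamma\rho=\tilde\rho\Gamma$ and $\rho\Gamma^*=\Gamma^*\tilde\rho$ for a constant $\tilde\rho$, so $\rho$ commutes with $Y_a^*\Gamma$. For a link, $\Gamma^*Y_a+Y_a^*\Gamma=2q_{i+1}I$. Hence subtracting $\frac12Y_a\rho$ from $\gamma$ removes the last term of (\ref{onesided}), after which $q_a$ divides $\Gamma^*\gamma\Gamma^*$. Apply Lemma \ref{clifford}(i) to the part in the variables of $a$, and Lemma \ref{clifford}(ii) to the coefficients of the other variables. For constant $\gamma$, the term $\rho$ is absent and Lemma \ref{clifford}(ii) applies directly.
\end{proof}

We partition matrices with $k$ rows or columns according to the tiles.

\begin{prop}[Deformations of the composition]\label{beta}
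Suppose $F^*\beta+\beta'F=0$.
\begin{enumerate}
\item[\rm(i)] If $\beta$ and $\beta'$ are constant, then both are zero.
\item[\rm(ii)] If they are linear, then there are constant matrices $T=-T^T$, $R$, $B_a$ and $B_a'$ with
\[
\beta=F(Tx)+RF+(\Gamma_aB_a)_a,\qquad
\beta'=F^*(Tx)-F^*R+(B_a'\Gamma_a^*)_a,
\]
and $\sum_{a\ni i}(V_aB_a+B_a'V_a^*)=0$ for every $i$.
\end{enumerate}
\end{prop}

\begin{proof}
\emph{Step 1: removing a rotation.} This step concerns only (ii). For $y$ in group $i$ and $z$ in group $j\ne i$, define
\[
N_{ij}(y,z)=F^*(y)\beta(z)+\beta'(z)F(y).
\]
This matrix preserves $K_i$. Since $N_{ij}(y,z)=-N_{ji}(z,y)$, it also preserves $K_j$. Lemma \ref{twokernels} decomposes its compression to $H_{ij}$, and we can choose the scalar terms with $\varphi_{ij}(y,z)=-\varphi_{ji}(z,y)$. Choose a skew-symmetric $T$ with $2y^TTz=\varphi_{ij}(y,z)$ for all $i\ne j$. After subtracting the solution $(F(Tx),F^*(Tx))$, all the scalar terms vanish.

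\medskip\noindent\emph{Step 2: decomposing by tiles.} Put $\Theta=\beta'F=-F^*\beta$. We claim that $\Theta=\sum_{a,b}\Theta_{ab}$, where the columns of $\Theta_{ab}$ belong to $a$ and its rows belong to $b$. We treat each homogeneous component separately. Note that a polynomial matrix with range in $K_i$ that annihilates $K_j$ always decomposes in this way, on multiplying by $P_a$ ($a\ni i$) on the left and $P_b$ ($b\ni j$) on the right. Taking $i=j$ disposes of the components that involve one group.

The component in two groups is
\[
\Theta'=\beta'(z)F(y)+\beta'(y)F(z)=-F^*(y)\beta(z)-F^*(z)\beta(y).
\]
After compression to $H=H_{ij}$, Step 1 gives
\[
\beta'(z)F(y)-N_2=N_1-F^*(y)\beta(z).
\]
The left side annihilates $K_i$ and the right side has range in $K_i$. So this matrix decomposes, as does $N_2$, and hence so does the compression of $\beta'(z)F(y)$. The same applies to $\beta'(y)F(z)$.

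If $a=\{i,j\}$ is a link, three corners of $\Theta'$ remain. The rows and columns of $P_a\Theta'P_a$ belong to $a$. The corner $(I-P_a)\Theta'P_a$ is the sum of
\[
-(I-P_a)F^*(y)\beta(z)P_a\qquad\text{and}\qquad-(I-P_a)F^*(z)\beta(y)P_a.
\]
These have ranges in the generically complementary spaces $K_i\cap H$ and $K_j\cap H$. Their sum annihilates $S_a\cap K_i\cap K_j$, so each does. Their rows therefore belong to $a$, and we split their columns with the projections $P_b$. The last corner follows by taking adjoints. This proves the claim.

\medskip\noindent\emph{Step 3: solving tile by tile.} Lemma \ref{independence} gives
\begin{equation}\label{split}
\beta_b'F_b\equiv\sum_a\Theta_{ab},\qquad -F_a^*\beta_a\equiv\sum_b\Theta_{ab}.
\end{equation}
Multiply the first relation by $F_b^*$ on the right and the second by $F_a$ on the left. Since $F_aF_a^*\equiv0$, a second application of Lemma \ref{independence} gives $\Theta_{ab}F_b^*\equiv0$ and $F_a\Theta_{ab}\equiv0$. By Lemma \ref{division},
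\[
\Theta_{ab}\equiv-F_a^*\gamma_{ab}V_b^*,\qquad\text{where}\quad\Gamma_a^*\gamma_{ab}\Gamma_b^*\equiv0,
\]
and $\gamma_{ab}$ has the same degree as $\beta$. In case (i), Lemma \ref{twotiles} gives $\gamma_{ab}=0$, so $\beta$ and $\beta'$ vanish by (\ref{split}). In case (ii), it gives
\[
\Theta_{ab}\equiv-F_a^*R_{ab}F_b-\delta_{ab}V_a\Gamma_a^*Y_a\rho_aV_a^*.
\]
Since $\Gamma_a^*Y_a\rho_a\equiv-\rho_aY_a^*\Gamma_a$, relations (\ref{split}) and Lemma \ref{division} yield
\[
\beta_a=(RF)_a+Y_a\rho_aV_a^*+\Gamma_aB_a,\qquad
\beta_a'=-(F^*R)_a+V_a\rho_aY_a^*+B_a'\Gamma_a^*.
\]
Substitute into the original equation. The coefficient of $q_i$ is
\[
\sum_{a\ni i}(V_aB_a+B_a'V_a^*)+2V_b\rho_bV_b^*=0,\qquad b=\{i-1,i\}.
\]
Compressing the equations for $i-1$ and $i$ to $S_b$ shows that $B_bV_b+V_b^*B_b'$ equals both $0$ and $-2\rho_b$. Hence $\rho_b=0$ for every link.
\end{proof}

The extra terms $E_i,E_i'$ in the next result are needed only in Section \ref{sizes}.

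\begin{prop}[Cubic relations]\label{gamma}
Suppose
\[
F^*\gamma F=q\alpha+\sum_iq_i(E_iF+F^*E_i'),
\]
where $\gamma,\alpha$ are linear and $E_i,E_i'$ are constant. Then $P_aE_i=P_aE_{i+1}$ for each link $a=\{i,i+1\}$. If all $E_i$ and $E_i'$ vanish, then $\gamma=FB+B'F^*+\ell I$, with $B,B'$ constant and $\ell$ a linear form.
\end{prop}

\begin{proof}
Applying Lemma \ref{independence} to rows and then to columns gives $\Gamma_a^*\gamma_{ab}\Gamma_b\equiv0$ for all $a,b$. By Lemma \ref{twotiles},
\[
\gamma_{ab}=\Gamma_aB_{ab}+B_{ab}'\Gamma_b^*+\delta_{ab}\tilde C_a,
\qquad\tilde C_a\Gamma_a=\Gamma_aC_a .
\]
Let $B_a$ be the block row $(B_{ab})_b$, and $B_b'$ the block column $(B_{ab}')_a$. Put
\[
B^i=\sum_{a\ni i}V_aB_a,\qquad B'^i=\sum_{a\ni i}B_a'V_a^*,\qquad
C^i=\sum_{a\ni i}V_aC_aV_a^*.
\]
The forms $q_i$ satisfy no relation with linear coefficients, so comparing their coefficients gives
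\begin{equation}\label{vertex}
(B^i-E_i)F+F^*(B'^i-E_i')+C^i=\alpha\qquad(i=1,\ldots,L).
\end{equation}

Let $z$ lie in group $j$, so that $C^j(z)=0$, and let $i\ne j$. Subtracting equations (\ref{vertex}) for $i$ and $j$ shows that $C^i(z)$ preserves $K_j$ when $z=x^j$ is null. It also preserves $K_i$, because $\tilde C_a\Gamma_a=\Gamma_aC_a$. By Lemma \ref{twokernels} with $\delta=0$, it is scalar on $H_{ij}$. Thus $C_a(z)$ is the same scalar matrix for all tiles $a$ that contain $i$ but not $j$. The cycle remains connected when $j$ is removed, so this scalar is a linear form $\ell_j(z)$ independent of $i$.

Put $\ell=\sum_j\ell_j(x^j)$. Then $\tilde C_a-\ell I$ is a scalar linear form in the variables of $a$. It can be written as $\Gamma_a\Gamma_a^*(w)+\Gamma_a(w)\Gamma_a^*$ for a constant vector $w$, and absorbed into $B_{aa}$ and $B_{aa}'$. So we may assume that $\tilde C_a=C_a=\ell I$ for all $a$.

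Now (\ref{vertex}) and Proposition \ref{beta}(i) show that $B=B^i-E_i$ and $B'=B'^i-E_i'$ do not depend on $i$. For a link $a=\{i,i+1\}$, we have $P_aB^i=V_aB_a=P_aB^{i+1}$, which proves the first claim. If the $E_i$ and $E_i'$ vanish, then $B_a=V_a^*B$ and $B_a'=B'V_a$, which proves the second.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cyclerigid}]
If $F^*RF=0$, then Lemmas \ref{independence} and \ref{twotiles} give $R_{ab}=0$ for $a\ne b$. Restricting to one group of $a$ and compressing to $S_a$ then gives $R_{aa}=0$. Together with Proposition \ref{beta}(i), this proves (R1). Property (R2) follows by taking the Hermitian part in Proposition \ref{gamma}.

For (R3), apply Proposition \ref{beta}(ii) with $\beta'=\beta^*$, and average the two resulting expressions for $\beta$. This makes $T$ real, $R$ skew-Hermitian, and $B_a'=B_a^*$. By Lemma \ref{frames}, $(B_a^*)$ is tangent to $\cV$. So the required family is obtained by rotating the variables, multiplying on the left by unitary matrices, and moving the frame in $\cV$.
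\end{proof}

\section{Ball tuples of every size}\label{sizes}

The sizes of the pencils $M_F$ are subject to divisibility conditions. We remove these by compression. Let $F$ be rigid, let $U$ be an $(m+k)$-by-$h$ matrix of rank $h<m$, and let $G_0$ be an isometry onto $\ker U^*$. For $G$ near $G_0$, formula (\ref{family}) defines round pencils of size $m+k-h$.

Extend a flat pencil at $G_0^*M_FG_0$ by zero to a pencil $N$ of size $m+k$. We may add to $N$ any pencil $Uc+c^*U^*$, with $c$ linear, without changing its compression. By Proposition \ref{flat}, property (a) of Definition \ref{unobstructed} holds provided that
\begin{equation}\label{goal}
\text{every such $N$ can be modified in this way so that $J^*NJ=0$ on $\cC$.}
\end{equation}

We use a standard consequence of depth \cite[\S3]{hartshorne}. The cone $\cC$ is a hypersurface, and so is Cohen--Macaulay. If $\cU\subset\cC$ is open with complement of codimension at least three, then $H^1(\cU,\cO)=0$. Moreover, sections over $\cU$ of any maximal Cohen--Macaulay module, including the coordinate ring itself, extend to $\cC$.

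\begin{lem}\label{lift}
Let $\cU$ be such an open set, invariant under complex conjugation, and let $\cE$ be a vector bundle on $\cU$. Let $f\colon\cE\to\cO^h$ be surjective. If a regular Hermitian form $\Phi$ on $\cE$ vanishes on $\ker f$ at the points of the light cone in $\cU$, then $\Phi=f^*\omega+\omega^*f$ for a regular map $\omega\colon\cE\to\cO^h$.
\end{lem}

\begin{proof}
Here $\Phi$ is a section of $\bar\cE^\vee\otimes\cE^\vee$, where $\bar\cE$ is the conjugate bundle. By Zariski density, it vanishes on $\ker\bar f\otimes\ker f$ throughout $\cU$. So it is locally in the image of the bundle map $(\omega,\omega')\mapsto f^*\omega+\omega'f$. The kernel of this map consists of the pairs $(\zeta f,-f^*\zeta)$ with $\zeta$ an $h$-by-$h$ matrix, and is therefore a trivial bundle. Since $H^1(\cU,\cO)=0$, there is a global preimage. Now take Hermitian parts.
\end{proof}

\begin{prop}[Compressing a block]\label{compressblock}
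Let $d\ge3$, let $F$ be a pure block of size $m$, and let $0\le h\le m-2$. For almost every $U$, the compression of $M_F$ to $\ker U^*$ is unobstructed.
\end{prop}

\begin{proof}
We have
\[
M_F\mat{tI&-F^*\\-F&t'I}=(tt'-q)I,\qquad\det M_F=(tt'-q)^m.
\]
So the kernels of $M_F$ form a bundle $\cE$ of rank $m$ on $\cC\setminus\{0\}$. Its dual comes from the module of polynomial rows modulo the rows of $M_F$. This module has a free resolution of length one over the polynomial ring, and so is maximal Cohen--Macaulay on $\cC$.

For generic $U$, the map $f=U^*|_\cE$ is surjective outside codimension $m-h+1\ge3$. The origin has codimension $d\ge3$. Remove the origin, the exceptional set and its conjugate, and apply Lemma \ref{lift} to the restriction of $N$ to $\cE$. The resulting $\omega$ is represented by a polynomial matrix. If $c$ is its linear part, then $N-Uc-c^*U^*$ vanishes as a form on $\cE$. This proves (\ref{goal}).

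The contact pairs of $M_F$ form a manifold that moves smoothly in the family (\ref{family}). By Sard's theorem, for almost every $U$, zero is a regular value of $(p,g)\mapsto U^*g$ on this manifold. The implicit function theorem gives property (b).
\end{proof}

\begin{prop}[Compressing the cycle]\label{compresscycle}
Let $F$ be the composition of Theorem \ref{cyclerigid}, and let $0\le h<512$. Then $M_F$ has an unobstructed compression of size $m+k-h$.
\end{prop}

\begin{proof}
The block $\Gamma_{\{1\}}$ has at least $512$ summands of the form (\ref{ten}). Let the columns of $U_2$ be the first coordinate vectors in $\C^k$ of $h$ distinct summands. Let $U_1$ have $h$ orthonormal columns in $S_{\{1\}}^\perp$, and put
\[
U=\mat{U_1\\U_2},\qquad f=U^*J=tU_1^*-U_2^*F.
\]
Then $fU_1=tI$, so $f$ is surjective wherever $t\ne0$. Also, $U^*$ is surjective on $0\oplus\C^k$. Thus $\ker U^*$ is transversal to the kernel of $M_F$ at every point of the light cone. These kernels move continuously in the family (\ref{family}), provided that for odd $d$ we follow the exceptional ray by applying $\Lambda^{-1}$. Property (b) follows.

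By (\ref{ten}), the $\nu$th column of $V_{\{1\}}^*F^*U_2$ is supported on the $\nu$th chosen summand, and has $x_1,\ldots,x_8$ among its entries. Hence $f$ is surjective outside the set $t=x_1=\cdots=x_8=0$, which has codimension greater than three. Lemma \ref{lift}, for the trivial bundle, gives
\begin{equation}\label{lifted}
J^*NJ=f^*\omega+\omega^*f\quad\text{on }\cC,
\end{equation}
with $\omega$ quadratic. To prove (\ref{goal}), it suffices to show that $\omega=cJ$ for a linear $c$. We may also subtract such terms from $\omega$ as we go, modifying $N$ accordingly. In particular, we may remove the multiples of $t$ from $\omega$.

By (\ref{lifted}), each row of $f^*\omega$ is a polynomial combination of the rows of $J$. Set $t=0$, and recall that $qI=F^*F$. It follows that each row of $x_1\omega$ is a polynomial combination of the rows of $F$. For odd $d$, consider the coefficient of each power of $t'$ separately. We obtain homogeneous rows $v(x)$, of degree at most two, satisfying
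\[
x_1v=\sum_ac_aF_a .
\]
Set $x_1=0$ and apply Lemmas \ref{independence} and \ref{division}. They show that $c_a\equiv x_1c_a'+b_a\Gamma_a^*$ for some polynomial rows $c_a'$ and $b_a$. Hence $x_1(v-c'F)\equiv0$, and so $v\equiv c'F$. Since $\fq$ has no nonzero element of degree below two, we can reduce to
\[
\omega=\sum_iq_i\omega_i,\qquad\text{with each $\omega_i$ constant.}
\]

Now set $t=t'=0$ in (\ref{lifted}). The lower right corner of $N$ satisfies the hypothesis of Proposition \ref{gamma}, with $E_i=-\omega_i^*U_2^*$ and $E_i'=E_i^*$. So $\omega_iP_a=\omega_{i+1}P_a$ for every link $a=\{i,i+1\}$. Choosing any $i(a)\in a$, we conclude that
\[
\omega=\sum_aq_a\,\omega_{i(a)}P_a=\sum_a\omega_{i(a)}F_a^*F_a,
\]
which has the form $cJ$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
For $d=2$, Lewis and Overton \cite{LO} prove that, for every $n\ge2$, the disk matrices form an analytic manifold around the nilpotent Jordan block, relative to which the radius is partly smooth there. So assume $d\ge3$. By Proposition \ref{criterion}, we need only an unobstructed round pencil of size $n$.

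Put $s=2^{D/2-1}$. Corollary \ref{purerigid} and Proposition \ref{compressblock}, with $m=\mu s$, provide all sizes in the intervals $[\mu s+2,\,2\mu s]$ for $\mu\ge2$. These cover every $n\ge2s+2=2^{\lfloor d/2\rfloor}+2$. For $d\le33$, this threshold is at most $2100\,d$, so the proof is complete in that range.

For $d\ge34$, Proposition \ref{compresscycle} and (\ref{rows}) provide the sizes
\[
n=(L+1)m-\Big(h+\sum_{\text{links }a}s_a\Big).
\]
The quantity in parentheses takes every integer value from $512L$ to $1024L+511$. Increasing $m$ by $16$ shifts the resulting interval by $16(L+1)$, which is less than its length. Starting from $m=10240$, we therefore obtain every $n\ge9216L+9729$. Since $L\le(d-2)/8$, this includes every $n\ge1152\,d+7425$, and hence every $n\ge2100\,d$.
\end{proof}

\section{Concluding remarks}

Exact roundness can be a stable outcome of numerical radius optimization in every dimension. The matrices need only be a constant factor larger than those of the smallest ball tuple. In the plane, stability can be derived from linear independence of the constraint gradients. Here the constraints may be heavily redundant, and stability comes from showing that every perturbation that preserves roundness to first order is tangent to a family that preserves it exactly.

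We have made no attempt to optimize the constant $2100$. For $d\ge3$, we do not claim that $\cM$ contains every nearby ball tuple. We also prove only that the probability of a ball solution is positive. Its behavior as $n$ grows, even for $d=3$, is a question that our methods leave open.

\end{document}
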